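# The Price of Self-Financed Regulation for Dynamic LLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

A platform that fine-tunes language models on user traffic must pay myopic users to try models that are weak now but may become the best. We ask how much regret is unavoidable when these payments come from a fee of at most $p$ per user and the platform may never be in debt. We propose Audit–Promote–Commit (APC), a mechanism whose regret is bounded by an explicit functional of the library of learning curves. For every finite-dimensional library of concave rising curves that includes a flat curve, the same functional bounds the regret of every mechanism from below, with logarithmic slack in the noise level and constant slack in the fee. For the exponential–polynomial–hyperbolic library, we determine the minimax regret up to logarithms for all numbers of models $K$, horizons $T$ and fees $p$. If curves saturate at least as fast as $n^{-1/2}$, it is $\widetilde\Theta(\min\{T,\sqrt{KT}+K/p\})$. Slower saturation adds a lock-in cost that even a fully informed platform must pay.

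## 1 Introduction

On a platform hosting several large language models (LLMs), a query both tests the chosen model and supplies data that improves it. Users want the best answer now, so their traffic goes to the current leader and widens its lead. A model with a higher ceiling may never receive enough traffic to reach it.

Anonymous (2026) formalized this conflict as a rising bandit with myopic users. Their mechanism, iGAP-UCB, collects a fee of at most $p$ per round and spends it on subsidies without running a deficit. If the slowest curve in their library saturates like $n^{-a}$ with $a<1$, its regret is

$$\widetilde O\Big((1+p^{-1})\big(\sqrt{KT}+K^aT^{1-a}\big)\Big).$$

This bound retains its order only if the fee is a constant. It leaves open what self-financing really costs and how small the fee can be.

Two difficulties stand in the way. First, the platform must buy information about every candidate before it knows which one is good. Second, identifying the best model is not enough. The platform must pay for that model to catch up, and while it saves the money, users keep training the incumbent. We quantify both costs. Our contributions are as follows:

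- In Section 3, we define the *audit cost* and *catch-up cost* of a library and bound the regret of APC in terms of them.
- In Section 4.1, we prove a corresponding lower bound for all ex-post budget-balanced mechanisms, including randomized ones with model-dependent prices.
- In Section 4.2, we determine the minimax regret for the library of Anonymous (2026). A vanishing fee suffices to match direct control, and the critical fee has a phase transition at $a=1/2$.
- In Section 4.3, we solve the nonparametric counterpart and find the fee below which parametric knowledge no longer improves the rate.

Related work is discussed in Appendix A. Appendices B–E contain the proofs.

## 2 Problem Formulation

### 2.1 System Model

There are $K\ge2$ models and a known horizon $T\ge K$. In round $t$, a user selects model $I_t$ and the platform observes $r_{I_t}(N_{I_t})+\eta_t$. Here $N_i$, the *state* of model $i$, counts its earlier selections. The noise variables are independent $\mathcal N(0,\sigma^2)$ with $\sigma>0$.

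### 2.2 Reward Libraries and Published Scores

A *shape* is a nondecreasing concave function $f:\{0,\dots,T-1\}\to[0,\frac14]$ with $f(0)=0$. A *library* $\mathcal F$ is a known, nonempty, closed set of shapes. Model $i$ has expected reward $r_i=\mu_i+f_i$, with known baseline $\mu_i\in[\frac14,\frac34]$ and unknown $f_i\in\mathcal F$. Write

$$\bar f=\frac1T\sum_{n<T}f(n),\qquad \|u\|_n^2=\sum_{s<n}u(s)^2 .$$

Let $y_i(s)$ be the observation of model $i$ in state $s$. As in Anonymous (2026), the platform publishes the least-squares *score*

$$S_i(n)=\mu_i+\hat f_{i,n}(n),\qquad \hat f_{i,n}\in\arg\min_{f\in\mathcal F}\|y_i-\mu_i-f\|_n ,$$

with a fixed rule for ties.

The *saturation library* consists of the shapes

$$c(1-e^{-an}),\qquad c\big(1-(n+1)^{-a}\big),\qquad c\big(1-(an+1)^{-1}\big).$$

Here $c\in[c_-,c_+]$ with $0\le c_-<c_+\le\frac14$. In each family, $a$ ranges over a compact subinterval of $(0,\infty)$. Let $a_{\min}$ be the smallest exponent in the polynomial family.

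### 2.3 Platform Regret and Self-Financing Mechanisms

**Platform Objective.** Let $v=\max_i\bar r_i$. The regret is $Tv$ minus the expected total reward. In terms of the final states, it equals $\mathbb E\sum_iD_i(N_i)$, where

$$D_i(m)=\sum_{n<m}\big(v-r_i(n)\big)\ \ge\ m(v-\bar r_i).\tag{1}$$

Both this inequality and the concavity of $D_i$ follow from the monotonicity of $r_i$.

**User Decision Rule.** Fix a fee cap $p\in(0,\frac14]$. In each round a *mechanism* posts prices $\pi_t(i)\le p$, which may be negative or random. The user maximizes $S_i(N_i)-\pi_t(i)$, and the platform breaks ties. Scores are at least $\frac14$, so the user's estimated net utility is nonnegative. From the first round on, we require *ex-post budget balance*:

$$B_t:=\sum_{u\le t}\pi_u(I_u)\ge0 .$$

Let $c_t(i)=\max_jS_j(N_j)-S_i(N_i)$ in round $t$, and call $c_t(I_t)\in[0,1]$ the *subsidy* of that round. The user's choice implies $\pi_t(I_t)\le p-c_t(I_t)$. Hence every mechanism satisfies

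$$\sum_{u\le t}c_u(I_u)\le pt\qquad\text{for all }t.\tag{2}$$

Let $R^*(p)$ be the infimum over mechanisms of the worst-case regret over baselines and shapes.

## 3 Self-Financed Regulation: APC

### 3.1 Main Ideas

Improving service to within $\Delta$ of $v$ involves two expenses. The platform must test each model to accuracy $\Delta$, and it must train the winner until its current quality is close to its long-run value.

**Definition 3.1 (Audit and Catch-Up Costs).** Let $\rho=\max_{f\in\mathcal F}(f(T-1)-\bar f)$. Call a triple $(f,g,n)$ with $f,g\in\mathcal F$ and $0\le n<T$ *feasible* for $(b,\Delta)$ if $\bar f-\bar g\ge\Delta$ and $\|f-g\|_n\le b$. Define

$$A_b(\Delta)=\max_{\text{feasible }(f,g,n)}\ \sum_{s=0}^{n}\big(\bar f+\rho-g(s)\big),\qquad H(\Delta)=\max_{f\in\mathcal F}\sum_{n<T}\big(\bar f-\Delta-f(n)\big)_+ ,$$

where an empty maximum is zero. The *regulation functional* is

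$$\Psi(b,q)=\sup_{0<\Delta\le1}\min\Big\{T\Delta,\ \Big(1+\frac\Delta q\Big)\Big(KA_b(\Delta)+\mathbf 1\{\Delta\ge q\}H(\Delta)\Big)\Big\}.$$

Since $g$ is nondecreasing, every feasible triple satisfies

$$(n+1)\Delta\le A_b(\Delta).\tag{3}$$

At fee $q$, raising one unit of money takes $1/q$ rounds. If users are already served within $\Delta$ of $v$, those rounds cost only $\Delta/q$ in regret. APC secures this by training its provisional leader *before* it pays for a finer audit. Users then have a good free option during the long waits for funds.

### 3.2 The APC Mechanism

Let $\mathcal N$ be the size of a $1/T$-net of $\mathcal F$ in the supremum norm. Set

$$\beta=2+2\sigma\sqrt{2\log(24KT^2\mathcal N)},\qquad q=\frac p{14},\qquad \epsilon=\frac{2\Psi(3\beta,q)+\beta\sqrt{KT}}T .$$

For a library with a bounded Lipschitz parametrization of dimension $d$, we have $\beta=O(1+\sigma\sqrt{d\log T})$. Define

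$$\mathcal C_{i,n}=\{f\in\mathcal F:\|f-\hat f_{i,n}\|_n\le2\beta\},\qquad w_{i,n}=\max_{f,g\in\mathcal C_{i,n}}(\bar f-\bar g).$$

Let $\hat v_i$ be $\mu_i$ plus the mean of the current fit $\hat f_{i,N_i}$.

APC *targets* a model $i$ using the payment rule of iGAP-UCB:

- If $B_{t-1}+p\ge c_t(i)$, it charges $p-c_t(i)$ for $i$ and $p$ for the other models. The user selects $i$, and the round is *directed*.
- Otherwise it charges $p$ for every model. The user selects a top-scored model, and the round is a *waiting* round.

**Algorithm 1: Audit–Promote–Commit**

> Mark all models active. For $\Delta=1,\frac12,\frac14,\dots$ while $\Delta\ge\epsilon$, run one phase:
>
> 1. **Audit.** Target each active model $i$ in turn until $w_{i,n}\le2\Delta$ for some $n\le N_i$.
> 2. **Eliminate.** Let the leader $j$ maximize $\hat v_j$ over active models. Deactivate every $i$ with $\hat v_i<\hat v_j-4\Delta$.
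> 3. **Promote.** If $\Delta\ge q$, target $j$ until $N_j\ge m(\Delta):=2\lceil H(\Delta)/\Delta+\beta^2/\Delta^2\rceil$.
>
> **Commit.** Target the last leader in all remaining rounds.

The algorithm halts after round $T$. If $\epsilon>1$, it posts zero prices throughout.

### 3.3 Regret Analysis

**Theorem 3.2 (Regret of APC).** *For every library, APC is ex-post budget balanced and has regret at most*

$$C\log T\,\Big(\Psi(3\beta,\,p/14)+\beta\sqrt{KT}+\frac{K\beta^2}p\Big),$$

*where $C$ is a universal constant.*

## 4 Limits of Regulation: Matching Lower Bounds

### 4.1 Why Both Costs Are Unavoidable

**Theorem 4.1 (Lower Bound for All Mechanisms).** *If $\mathcal F$ contains the zero shape, then for a universal constant $c>0$,*

$$R^*(p)\ \ge\ c\,\Psi(\sigma,\,256p)-\frac{K\beta^2}p .$$

**Remark 4.2.** The two theorems differ by a factor $\log T$, by the additive terms, and by the arguments of $\Psi$. For an irregular library, $\Psi$ may be sensitive to these arguments. For the libraries below, all the differences are polylogarithmic.

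### 4.2 Minimax Regret for the Saturation Library

From here on, $\widetilde\Theta$ hides powers of $\log T$ and constants, which may depend on $\sigma$ and the parameter ranges. The next theorem does not require the zero shape.

**Theorem 4.3 (Exponential–Polynomial–Hyperbolic Library).** *Let $\alpha=\min\{a_{\min},\frac12\}$. For all $2\le K\le T$ and $0<p\le\frac14$,*

$$R^*(p)=\widetilde\Theta\big(\min\{T,\ \Phi_1+\Phi_2+\Phi_3\}\big),$$

*where*

$$\Phi_1=T\Big(\frac KT\Big)^{\frac1{3-2\alpha}},\qquad \Phi_2=T\Big(\frac K{pT}\Big)^{\frac1{2-2\alpha}},\qquad \Phi_3=\min\Big\{p^{1-\frac1\alpha},\ T(pT)^{-\frac\alpha{1-\alpha}}\Big\}.$$

*APC attains this rate. When the platform selects models directly, the minimax regret is $\widetilde\Theta(\Phi_1)$.*

The three terms are the costs of learning, of financing the audits, and of lock-in. For small $p$ and large $T$, the proof gives the lock-in bound on a single instance. It therefore applies even to a platform that is told every curve.

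**Remark 4.4.** If $a_{\min}\ge\frac12$, the rate is $\min\{T,\sqrt{KT}+K/p\}$. A fee of order $\sqrt{K/T}$ then matches direct control, whereas the iGAP-UCB guarantee is linear in $T$ at that fee. If $\alpha<\frac12$ and $K$ is fixed, there are three regimes:

| Fee | Minimax regret, up to logarithms |
|---|---|
| $p\ge T^{-2\alpha/(3-2\alpha)}$ | $T^{(2-2\alpha)/(3-2\alpha)}$ |
| $T^{-\alpha}\le p\le T^{-2\alpha/(3-2\alpha)}$ | $p^{1-1/\alpha}$ |
| $1/T\le p\le T^{-\alpha}$ | $T(pT)^{-\alpha/(1-\alpha)}$ |

For example, take $\alpha=\frac14$. APC has regret $\widetilde O(T^{3/5})$ at fee $T^{-1/5}$, and no polynomially smaller fee permits this. The earlier guarantee is $T^{3/4}/p$.

### 4.3 When Parametric Structure Helps

For $\alpha\in(0,\frac12]$, let $\mathcal G_\alpha$ contain all shapes with $f(T-1)-f(n)\le\frac14(n+1)^{-\alpha}$ for every $n$. For this library, compute the scores by fitting in the *window norm*

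$$\|u\|_n^{\rm w}=\max_J\ |J|^{-1/2}\Big|\sum_{s\in J}u(s)\Big|,$$

where $J$ ranges over nonempty intervals of $\{0,\dots,n-1\}$ and $\|u\|_0^{\rm w}=0$.

**Theorem 4.5 (Nonparametric Library).** *For $\mathcal G_\alpha$,*

$$R^*(p)=\widetilde\Theta\Big(\min\Big\{T,\ T\Big(\frac KT\Big)^{\alpha}+T\Big(\frac K{pT}\Big)^{\frac\alpha{1-\alpha}}\Big\}\Big).$$

For fixed $K$ and $p\le T^{-\alpha}$, the rates in Theorems 4.3 and 4.5 coincide. Knowing the parametric form can therefore improve the rate only when the fee exceeds $T^{-\alpha}$.

## 5 Conclusion

The regret of self-financed regulation is governed by the cost of auditing models and the cost of letting the winner catch up. These costs determine the minimax rate for the standard saturation families at every fee. Our results assume a known horizon and a fixed scoring rule, and we have not addressed efficient computation for general libraries.

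## References

O. Amichay and Y. Mansour. Rising rested MAB with linear drift. arXiv:2501.04403, 2025.

Anonymous. Regulating human-in-the-loop learning for dynamic LLMs. Submitted to ICLR 2027, 2026.

W. B. Arthur. Competing technologies, increasing returns, and lock-in by historical events. *Economic Journal*, 1989.

L. Cella, M. Pontil, and C. Gentile. Best model identification: A rested bandit formulation. *ICML*, 2021.

D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*, 2006.

M. Fiandri, A. M. Metelli, and F. Trovò. Rising rested bandits: Lower bounds and efficient algorithms. arXiv:2411.14446, 2024.

P. Frazier, D. Kempe, J. Kleinberg, and R. Kleinberg. Incentivizing exploration. *EC*, 2014.

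H. Heidari, M. Kearns, and A. Roth. Tight policy regret bounds for improving and decaying bandits. *IJCAI*, 2016.

M. Kalkuhl, O. Edenhofer, and K. Lessmann. Learning or lock-in: Optimal technology policies to support mitigation. *Resource and Energy Economics*, 2012.

A. M. Metelli, F. Trovò, M. Pirola, and M. Restelli. Stochastic rising bandits. *ICML*, 2022.

D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

S. Wang and L. Huang. Multi-armed bandits with compensation. *NeurIPS*, 2018.

Y. Wu, R. Shariff, T. Lattimore, and C. Szepesvári. Conservative bandits. *ICML*, 2016.

## Appendix A: Related Work

**Rising bandits.** Heidari et al. (2016) and Metelli et al. (2022) study concave improving arms, and Fiandri et al. (2024) prove lower bounds for them. Cella et al. (2021) consider model identification for power laws with a known exponent. Amichay and Mansour (2025) obtain tight rates for linear growth. In all these works the learner selects arms directly. Our model, scores and payment rule come from Anonymous (2026).

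**Incentives and budgets.** Frazier et al. (2014) and Wang and Huang (2018) pay myopic users from outside funds. The closest analogue of constraint (2) is the conservative bandit of Wu et al. (2016). For stationary arms and a fixed default arm, they replace a multiplicative penalty by a nearly tight additive one. Our rate $\sqrt{KT}+K/p$ has the same form, and our audit lower bound uses the same idea of rationing exploration. Here, however, the default changes with the platform's own actions and must be trained before it is useful. Lock-in under increasing returns is a classical subject in economics (Arthur, 1989; Kalkuhl et al., 2012).

**Techniques.** We use phased elimination (Even-Dar et al., 2006), least-squares confidence sets (Russo and Van Roy, 2013), and the standard multiscale scan norm. The audit cost is a cost-weighted relative of the modulus of continuity of Donoho and Liu (1991).

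## Appendix B: Auxiliary Lemmas

In Appendices B–D, $\lesssim$ hides universal constants. We draw all observations $y_i(s)=r_i(s)+\eta_{i,s}$ in advance. Cauchy–Schwarz gives, for every interval $J\subseteq\{0,\dots,n-1\}$,

$$\Big|\sum_{s\in J}u(s)\Big|\le\sqrt{|J|}\,\|u\|_n .\tag{4}$$

**Lemma B.1.** *The event $\mathcal E$ that $\|\hat f_{i,n}-f_i\|_n\le\beta$ for all $i$ and all $n<T$ has probability at least $1-1/(8T)$.*

*Proof.* Let $b=(\beta-2)/2$. By a Gaussian union bound, with the stated probability all $|\eta_{i,s}|\le b$, and

$$\sum_{s<n}\eta_{i,s}(g-f_i)(s)\le b\|g-f_i\|_n$$

for all $i$, $n$ and net points $g$. Put $z=\|\hat f_{i,n}-f_i\|_n$. Optimality of the fit gives $z^2\le2\sum_{s<n}\eta_{i,s}(\hat f_{i,n}-f_i)(s)$. Passing to the nearest net point yields $z^2\le2b(z+2)$, so $z\le2b+2$. ∎

**Lemma B.2.** *On $\mathcal E$, the reward $r$ and score $S$ of each model satisfy the following for every $\delta\in(0,1]$.*

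*(i) For $1\le n<T$, $S(n)\ge r(\lfloor n/2\rfloor)-\beta\sqrt{2/n}$.*

*(ii) For every real $\ell$ and $m\le T$,*
$$\sum_{n<m}(\ell-S(n))_+\le2\sum_{n<m}(\ell+\delta-r(n))_++4\beta^2/\delta .$$

*(iii) Let $\ell\le1$ and $d_n=\ell-r(n)$. Call $n$ overrated if $d_n\ge\delta$ and $S(n)\ge r(n)+d_n/2$. Then $\sum_{n\text{ overrated}}d_n\lesssim\beta^2/\delta$.*

*Proof.* Let $f$ be the true shape and $\hat f$ the fit in state $n$.

(i) By (4), some $s\in[\lfloor n/2\rfloor,n)$ has $\hat f(s)\ge f(s)-\beta\sqrt{2/n}$. Now use the monotonicity of both functions.

(ii) We have $S(0)=r(0)$. For $n\ge1$, part (i) bounds the summand by

$$(\ell+\delta-r(\lfloor n/2\rfloor))_++(\beta\sqrt{2/n}-\delta)_+ .$$

Each value of $\lfloor n/2\rfloor$ occurs at most twice. The second terms vanish for $n>2\beta^2/\delta^2$ and sum to at most $4\beta^2/\delta$.

(iii) For $x=2^j\delta\le1$, the band $\{n:x\le d_n<2x\}$ is an interval. Let $h=\lceil(12\beta/x)^2\rceil$, and take $n$ in the band at least $12h$ steps after its start. Concavity gives $f(n)-f(n-3h)<x/4$.

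By (4), there are $n_1\in[n-3h,n-2h)$ and $n_2\in[n-h,n)$ with $\hat f(n_1)\ge f(n_1)-\beta/\sqrt h$ and $\hat f(n_2)\le f(n_2)+\beta/\sqrt h$. Since $n-n_2\le n_2-n_1$, concavity and monotonicity give

$$\hat f(n)\le2\hat f(n_2)-\hat f(n_1)\le2f(n)-f(n-3h)+3\beta/\sqrt h<f(n)+x/2 .$$

So $n$ is not overrated, and the band contributes at most $24hx\lesssim\beta^2/x$. Sum over $j\ge0$. ∎

**Lemma B.3.** *If $\phi\in\mathcal F$ attains $\rho$, then for $0\le m\le T$,*

$$\sum_{n<m}(\bar\phi-\phi(n))\ge\rho\,m(T-m)/T .$$

*Consequently $H(\rho/4)\ge T\rho/12$.*

*Proof.* Let $l(n)=\bar\phi+\rho\big(\frac{2n}{T-1}-1\big)$. The function $\phi-l$ is concave, sums to zero and vanishes at $T-1$. Its negative values therefore precede its nonnegative ones, so its partial sums are nonpositive. The first claim follows from $\sum_{n<m}(\bar\phi-l(n))=\rho m(T-m)/(T-1)$. Taking $m=\lfloor T/2\rfloor\ge T/3$ gives $H(\rho/4)\ge m\rho/4$. ∎

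## Appendix C: Proof of Theorem 3.2

Budget balance holds by construction, and the bound is trivial if $\epsilon>1$. Otherwise we work on $\mathcal E$, whose complement contributes at most $1/8$ to the regret. Write $\Psi=\Psi(3\beta,q)$.

A *stage* is either a phase or the commit period. The latter inherits the last value of $\Delta$. In each stage, set $\gamma=\max\{\Delta,q\}$ and $A=A_{3\beta}(\Delta)$.

For $x\in[\epsilon,1]$ we have $Tx>\Psi$, so the definition of $\Psi$ gives

$$(1+x/q)\big(KA_{3\beta}(x)+\mathbf 1\{x\ge q\}H(x)\big)\le\Psi.\tag{5}$$

If $\rho\ge4q$, Lemma B.3 gives $\Psi\ge T\rho/12$, so $\rho\le6\epsilon$. Hence $\rho\le6\gamma$ in every stage.

**Step 1: a ceiling on scores.** The set $\mathcal C_{i,n}$ contains $f_i$ and every fit $\hat f_{i,n'}$ with $n'\ge n$. After model $i$ is audited, $\bar r_i$ and all present and future values of $\hat v_i$ therefore lie in one interval of length $2\Delta$. After elimination, it follows that:

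- every optimal model is still active;
- the leader has $\bar r_j\ge v-4\Delta$, and every survivor has $\bar r_i\ge v-8\Delta$;
- every survivor has $\hat v_i\le v+2\Delta$ forever, and every deactivated model has $\hat v_i\le v$ forever.

A score is at most $\hat v_i+\rho$. Thus, throughout a stage, active models have $\bar r_i\ge v-16\Delta$ and all scores are at most $v+\rho+4\Delta$. This is trivial in the first phase. During commit, all scores are at most $v+\rho+2\Delta$.

**Step 2: a floor on the top score.** If $k\ge H(\Delta)/\Delta$, then $f_j(k)\ge\bar f_j-2\Delta$, since otherwise $H(\Delta)>(k+1)\Delta$. By Lemma B.2(i), a leader whose promotion at scale $\Delta$ is complete has score at least $\bar r_j-3\Delta\ge v-7\Delta$ forever.

Every stage after the first is preceded by a promotion at a scale of at most $2\gamma$. So in every stage the top score is at least $v-14\gamma$.

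**Step 3: accounting.** Define the *loss* of a round as $v+\rho-r_{I_t}(N_{I_t})\ge0$. If APC commits to $j$, then $\Delta<2\epsilon$ and the final state satisfies

$$D_j(N_j)=D_j(T)+\sum_{n=N_j}^{T-1}(r_j(n)-v)\le8T\epsilon+\rho(T-N_j).$$

Charge the last term to the $T-N_j$ selections of other models. The realized regret is then at most $8T\epsilon$ plus the total loss of all rounds other than the directed rounds of commit. This also holds if commit is never reached.

**Step 4: directed rounds of a phase.** The directed rounds of one audit or promotion select a model $i$ in distinct states below some $m\le T$. Put

$$\Sigma=\sum_{n<m}\big(v+\rho+5\Delta-r_i(n)\big).$$

Their total loss is at most $\Sigma$. By Step 1 and Lemma B.2(ii) with $\delta=\Delta$, their total subsidy is at most $2\Sigma+4\beta^2/\Delta$.

For an audit, let $n=m-1$ be the state at the last directed round. Then $w_{i,n}>2\Delta$, so some $g\in\mathcal F$ has $|\bar g-\bar f_i|>\Delta$ and $\|g-f_i\|_n\le3\beta$. One of $(g,f_i,n)$ and $(f_i,g,n)$ is feasible, and (3) gives $m\Delta\le A$. In either case, using (4) in the second,

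$$\sum_{s\le n}(\bar f_i+\rho-f_i(s))\le A+3\beta\sqrt n+\tfrac14\le2A+3\beta^2/\Delta .$$

Since $v\le\bar r_i+16\Delta$, we obtain $\Sigma\lesssim A+\beta^2/\Delta$.

For a promotion, $\rho\le6\Delta$ and $v\le\bar r_i+4\Delta$. Hence $\Sigma\le H(\Delta)+16\Delta\,m(\Delta)\lesssim H(\Delta)+\beta^2/\Delta$.

The directed rounds of a phase therefore have total loss and total subsidy $O(Z)$, where

$$Z=K(A+\beta^2/\Delta)+\mathbf 1\{\Delta\ge q\}H(\Delta).$$

**Step 5: waiting rounds.** Suppose a stage has $W$ waiting rounds. The budget is nonnegative at its start and below $1$ after its last waiting round. Therefore

$$pW\le1+\sum_{t\text{ directed}}(c_t(I_t)-p)_+ ,\tag{6}$$

where the sum is over that stage.

By Step 2, a waiting round selects a model with score at least $\ell=v-14\gamma$. Apply Lemma B.2(iii) with $\delta=\gamma$. The selected state is either overrated or has $d_n<\gamma$, and its loss is $\rho+14\gamma+d_n$. So the total waiting loss is at most

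$$21\gamma W+O(K\beta^2/\gamma).\tag{7}$$

In a phase, (6) gives $W\lesssim Z/p$. By (5), (7) and $\Delta\ge\beta\sqrt{K/T}$, the total loss of the phase is at most a constant times

$$(1+\Delta/q)Z\le\Psi+\beta\sqrt{KT}+K\beta^2/q .$$

**Step 6: commit.** If $\Delta\ge q$, then (7) with $W\le T$ is $O(T\epsilon)$.

If $\Delta<q$, all scores are at most $\bar r_j+12q$ by Step 1. Hence $c_t(j)-p\le\bar r_j-2q-S_j(N_j)$. Lemma B.2(ii) with $\delta=q$ and inequality (6) give

$$pW\le1+2H(q)+4\beta^2/q .$$

Since $q>\epsilon$, (5) gives $H(q)\le\Psi$. So (7) is $O(\Psi+K\beta^2/q)$.

There are $O(\log T)$ stages, and Step 3 completes the proof. ∎

## Appendix D: Proof of Theorem 4.1

### D.1 Hard Instances

Fix $\Delta>0$ and $f,g,\phi\in\mathcal F$ with $\bar f-\bar g\ge\Delta$. Put $\ell=\frac12+\bar f-\frac\Delta2$. Model $K$ is the *incumbent*, with shape $\phi$ and baseline $\ell-\bar\phi\in[\frac14,\frac34]$. The other models are *challengers* with baseline $\frac12$.

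In instance $\nu_0$, all challengers have shape $g$. In instance $\nu_i$, challenger $i$ has shape $f$ instead. The incumbent is optimal in $\nu_0$ and challenger $i$ is optimal in $\nu_i$, each by a margin of at least $\Delta/2$.

Fix an integer $1\le m\le T/2+1$. Let $E_i(\tau)$ be the event that challenger $i$ is selected fewer than $m$ times in the first $\tau$ rounds. For $2(m-1)\le\tau\le T$, inequality (1) gives

$$\text{regret in }\nu_i\ \ge\ \mathbb P_i(E_i(\tau))\,\tau\Delta/4.\tag{8}$$

Call $f,g$ *confusable* if $\|f-g\|_{m-1}\le\sigma$. The event $E_i(\tau)$ depends on model $i$ only through its first $m-1$ observations. For a confusable pair, Pinsker's inequality therefore gives

$$\mathbb P_i(E_i(\tau))\ge\mathbb P_0(E_i(\tau))-\tfrac12.\tag{9}$$

Say that a challenger has *toll* $Q$ in an instance if, under every mechanism and on $\mathcal E$, its first $m$ selections carry total subsidy at least $Q$ whenever they all occur.

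**Lemma D.1.** *Let $Q\ge16pm$.*

*(a) If challenger 1 has toll $Q$ in $\nu_1$, every mechanism has regret $\gtrsim\Delta\min\{T,Q/p\}$ in $\nu_1$.*

*(b) If $f,g$ are confusable and every challenger has toll $Q$ in $\nu_0$, then $R^*(p)\gtrsim\Delta\min\{T,KQ/p\}$.*

*Proof.* (a) Take $\tau=\min\{T,\lfloor Q/(8p)\rfloor\}$. By (2), $\mathcal E$ implies $E_1(\tau)$. Apply (8).

(b) Take $\tau=\min\{T,\lfloor(K-1)Q/(8p)\rfloor\}$. In $\nu_0$ and on $\mathcal E$, at most $(K-1)/8$ challengers reach $m$ selections by round $\tau$. The expected number that do is thus at most $(K-1)/4$. Some $i$ has $\mathbb P_0(E_i(\tau))\ge\frac34$, and (8) and (9) apply. ∎

### D.2 The Three Bounds

Let $q=256p$, $U=R^*(p)+K\beta^2/p$ and $A=A_\sigma(\Delta)$.

**Step 1: learning.** We show that for every library, even under direct control, the worst-case regret is

$$\gtrsim\min\{T\Delta,KA\}.\tag{10}$$

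Assume $A>0$, let $(f,g,n)$ attain it, and put $m=\lceil(n+1)/2\rceil$. The pair is confusable. Define

$$P=\sum_{s<m}\big(\ell-\tfrac12-g(s)\big)_+ .$$

Monotonicity gives $P\ge m\Delta/2$. The summands defining $A$ are positive and nonincreasing, so

$$A\le2\sum_{s<m}(\bar f+\rho-g(s))\le4P+2m\rho.\tag{11}$$

Choose $\phi$ to attain $\rho$. If some $\mathbb P_0(E_i(T))\ge\frac34$, then (8) and (9) prove (10). Otherwise, the number $X$ of challengers reaching $m$ selections has $\mathbb E_0X\ge(K-1)/4$. We bound the realized regret in $\nu_0$ in two ways.

- We have $P=D_i(m')$ for some $m'\le m$, and $D_i(T)\ge T\Delta/2$. By concavity of $D_i$, the regret is at least $X\min\{P,T\Delta/2\}$.
- Let $M\ge Xm$ count all challenger selections. If $M>T/2$, the regret is at least $T\Delta/4$ by (1). Otherwise Lemma B.3 gives $D_K(T-M)\ge\rho M/2$.

With (11), the realized regret is $\gtrsim\min\{XA,T\Delta\}\ge\frac X{K-1}\min\{(K-1)A,T\Delta\}$. Taking expectations proves (10).

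**Step 2: tolls.** Now let $\Delta\ge q$ and $\phi=0$. The incumbent's score is always at least its baseline $\ell$. Consider a challenger whose deficits $d_n=\ell-r(n)$ satisfy

$$P:=\sum_{n<m}(d_n)_+\ge m\Delta/2 .$$

Apply Lemma B.2(iii) with $\delta=\Delta/4$. States with $d_n<\delta$ contribute at most $P/2$ to this sum. If $P\ge C_1\beta^2/\Delta$ for a large universal constant $C_1$, overrated states contribute at most $P/4$. Every other state requires a subsidy of at least $d_n/2$. The challenger then has toll $P/8\ge16pm$.

If instead $P<C_1\beta^2/\Delta$, then $K\Delta P/p\lesssim U$ holds directly. In both cases, the conclusions of Lemma D.1 with $Q=P/8$ are lower bounds on $U$.

**Step 3: financing catch-up.** Let $f$ attain $H(\Delta)>0$, let $g=0$, and let $m=\#\{n:f(n)<\bar f-\Delta\}$. Concavity and monotonicity give $f(\lceil(T-1)/2\rceil)\ge\bar f$, so $m\le T/2$. Challenger 1 in $\nu_1$ has $P=H(\Delta)+m\Delta/2$. Step 2 and Lemma D.1(a) give

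$$U\gtrsim\Delta\min\{T,H(\Delta)/p\}\qquad(\Delta\ge q).\tag{12}$$

**Step 4: financing audits.** We claim that

$$U\gtrsim\Delta\min\{T,KA/p\}\qquad(\Delta\ge q).\tag{13}$$

If $\rho\le4\Delta$, use $f,g,m,P$ from Step 1 with $\phi=0$. Then (11) gives $A\le20P$, and the claim follows from Step 2 and Lemma D.1(b). If $\rho>4\Delta$, apply (12) at scale $\rho/4$. Lemma B.3 gives $U\gtrsim T\rho\ge T\Delta$.

Finally, the minimum in the definition of $\Psi(\sigma,q)$ is $O(U)$ for every $\Delta$. This follows from (10) when $\Delta<q$, and from (12) and (13) when $\Delta\ge q$. ∎

## Appendix E: Proofs of the Explicit Rates

Constants may now depend on $\sigma$ and the parameter ranges.

### E.1 Extrapolation

**Lemma E.1.** *For $f,g$ in the saturation library and $1\le n<T$,*

$$\max_{n\le s<T}|f(s)-g(s)|+|\bar f-\bar g|\lesssim\frac{1+\|f-g\|_n}{\sqrt n}.$$

*Proof.* The claim is trivial for bounded $n$. Exponential shapes, hyperbolic shapes, and polynomial shapes with $a>1$ are within $O(1/(s+1))$ of their limits. Hence $f(s)-g(s)=u(s+1)+O(1/(s+1))$, where

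$$u(x)=k_0+k_1x^{-a}+k_2x^{-a'},\qquad a,a'\in[\alpha,1].$$

The function $w(z)=u(ne^z)$ solves $w'''+(a+a')w''+aa'w'=0$. Put $\xi=|w(0)|+|w'(0)|+|w''(0)|$. The formula

$$w'(z)=w'(0)e^{-az}+\big(w''(0)+aw'(0)\big)\int_0^ze^{-a(z-y)-a'y}\,dy$$

gives $|w'(z)|\le\xi(1+z)e^{-\alpha z}$ for $z\ge0$. So $\sup_{x\ge n}|u(x)|\lesssim\xi$.

The integral $\int_{1/2}^1w(\log y)^2\,dy$ is continuous in $a,a'$ and the initial data, and it is positive when $\xi=1$. By compactness and homogeneity it is $\gtrsim\xi^2$. Since $|w|+|w'|\lesssim\xi$ on $[-\log2,0]$, it differs from $\frac1n\sum_{n/2<x\le n}u(x)^2$ by $O(\xi^2/n)$. For large $n$ we get $\xi\sqrt n\lesssim1+\|f-g\|_n$, which bounds the maximum. Finally,

$$|\bar f-\bar g|\le\frac{\sqrt n}T\|f-g\|_n+\max_{s\ge n}|f(s)-g(s)|.\qquad∎$$

### E.2 Upper Bound in Theorem 4.3

Here $\beta\lesssim\sqrt{\log T}$, and every shape is within $O((s+1)^{-\alpha})$ of its limit. Hence $\rho\lesssim T^{-\alpha}$ and $H(\Delta)\lesssim\Delta^{1-1/\alpha}$.

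By Lemma E.1, a triple feasible for $(3\beta,\Delta)$ has $n\lesssim\beta^2/\Delta^2$. Its audit sum is

$$(n+1)(\bar f-\bar g+\rho)+\sum_{s\le n}(\bar g-g(s))\lesssim\beta\sqrt{n+1}+(n+1)^{1-\alpha}.$$

So $A_{3\beta}(\Delta)\lesssim\beta^2\Delta^{2\alpha-2}$. With $q=p/14$,

$$\Psi(3\beta,q)\lesssim\beta^2\sup_\Delta\min\Big\{T\Delta,\ K\Delta^{2\alpha-2}+\frac{K\Delta^{2\alpha-1}}p+\mathbf 1\{\Delta\ge q\}\frac{\Delta^{2-1/\alpha}}p\Big\}.$$

All three powers of $\Delta$ are nonincreasing. Equating each term with $T\Delta$ gives $\Phi_1$, $\Phi_2$ and $T(pT)^{-\alpha/(1-\alpha)}$, respectively. The third term is also at most its value at $q$, which is $O(p^{1-1/\alpha})$. Since $\sqrt{KT}\le\Phi_1$ and $\min\{T,K/p\}\le\Phi_2$, Theorem 3.2 gives the upper bound. Taking $p=\frac14$ gives $\widetilde O(\Phi_1)$ under direct control.

### E.3 Lower Bound in Theorem 4.3

Let $a=a_{\min}$ and $\kappa=(c_+-c_-)/2$. Take

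$$f(n)=c_+(1-(n+1)^{-a}),\qquad g=(1-\Delta/\bar f)f .$$

Since $\bar f\gtrsim1$, there is a constant $\Delta_0\in(0,\kappa]$ such that $g\in\mathcal F$ whenever $\Delta\le\Delta_0$, and $\|f-g\|_{m-1}\le\sigma$ whenever $\Delta\le\Delta_0/\sqrt m$.

**The term $\Phi_1$.** Let $m=\lceil(T/K)^{2/(3-2\alpha)}\rceil$ and $\Delta=\Delta_0/\sqrt m$. Then $A_\sigma(\Delta)\gtrsim m^{1-\alpha}$. For $\alpha=\frac12$ this follows from (3). Otherwise it follows from $A_\sigma(\Delta)\ge\sum_{s<m}(f(T-1)-f(s))$. Now (10) gives regret $\gtrsim\Phi_1$, even under direct control. This settles bounded $T$, so assume that $T$ is large.

**The first selection.** Let $\phi$ be an exponential shape with amplitude $c_-$. For large $T$ we have $\bar f\ge c_+-\kappa/2$, so the incumbent's baseline is at least $\frac12+\kappa$. Each challenger's first selection thus needs a subsidy of at least $\kappa$. For $p\le\kappa/16$, Lemma D.1(b) with $m=1$ and $\Delta=\Delta_0$ gives

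$$R^*(p)\gtrsim\min\{T,K/p\},\tag{14}$$

and part (a) gives $\min\{T,1/p\}$ on a single instance. For larger $p$, (14) follows from $\Phi_1\ge K$. This completes the case $\alpha=\frac12$. From now on, $\alpha=a<\frac12$.

**A toll against an improving incumbent.** Let $c_1\le\Delta_0$ be a small constant, and suppose $m\le c_1T$ and $\Delta\le c_1m^{-a}$. Work on $\mathcal E$ in any of the instances $\nu_0,\nu_1,\dots$

By Lemma E.1, a challenger in state $1\le n<m$ has score at most $\frac12+f(n)+O(\beta/\sqrt n)$. The incumbent, in any state at least $n$, has score at least $\ell-O(\beta/\sqrt n)$. Since $\bar f\ge c_+(1-2T^{-a})$, the difference is at least

$$c_+\big((n+1)^{-a}-2T^{-a}\big)-\frac\Delta2-O\Big(\frac\beta{\sqrt n}\Big).$$

Because $a<\frac12$, this is at least $\kappa m^{-a}$ once $n\ge n_0$, for some polylogarithmic integer $n_0\ge1$.

Put $\lambda=\kappa m^{-a}/n_0$. For $1\le k\le m$, a challenger's first $k$ selections then cost at least

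$$\kappa+(k-n_0)_+\,\kappa m^{-a}\ge\lambda k,$$

*provided* that at each of them the incumbent's state is at least the challenger's.

Suppose $\lambda\ge16p$. We show that the proviso always holds. Let $t_1$ be the first round in which some challenger receives its $m$-th selection, or $T$ if there is none. We claim that for every $t\le t_1$ the incumbent receives at least half of the first $t$ selections.

If the claim holds for all earlier times, the proviso holds through round $t$. By (2), the number $M$ of challenger selections so far satisfies $\lambda M\le pt$, so $M\le t/16$. This proves the claim by induction. After round $t_1$ the incumbent's state is at least $m$, so the proviso persists. Every challenger therefore has toll $Q=\lambda m\ge16pm$.

**Choice of parameters.** Let $\Lambda=\max\{1/c_1,(16n_0/\kappa)^{1/a}\}$, which is polylogarithmic. Given $x$ with $\Lambda\le x\le\min\{T,p^{-1/a}\}$, set $m=\lfloor x/\Lambda\rfloor$. Then $m\le c_1T$, $\lambda\ge16p$ and $Q=\widetilde\Omega(x^{1-a})$.

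For $\Phi_3$, take $x=\min\{p^{-1/a},(pT)^{1/(1-a)}\}$. Then $\Phi_3=x^{1-2a}/p$ and $x=x^ax^{1-a}\le T$. If $x\ge\Lambda$, Lemma D.1(a) with $\Delta=c_1m^{-a}$ gives regret

$$\widetilde\Omega\big(x^{-a}\min\{T,x^{1-a}/p\}\big)=\widetilde\Omega(\Phi_3).$$

For $\Phi_2$, take $x=(pT/K)^{1/(1-a)}$, so that $\Phi_2=Tx^{-1/2}=Kx^{1/2-a}/p$. If $p>x^{-1/2}$, then $\Phi_2\le\Phi_1$. Otherwise $x\le p^{-2}\le p^{-1/a}$, and again $x\le T$. If $x\ge\Lambda$, Lemma D.1(b) with $\Delta=c_1m^{-1/2}$ gives

$$\widetilde\Omega\big(x^{-1/2}\min\{T,Kx^{1-a}/p\}\big)=\widetilde\Omega(\Phi_2).$$

In either case, if $x<\Lambda$, the term in question is $\widetilde O(K/p)$ and (14) suffices. ∎

### E.4 Proof of Theorem 4.5

With probability at least $1-1/(8T)$, every noise sequence has window norm at most $b=\sigma\sqrt{2\log(16KT^3)}$. By the triangle inequality, Lemma B.1 then holds in the window norm with $\beta=2+2b$.

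Lemma B.2 and Appendix C use only three properties of the norm: the triangle inequality, monotonicity in $n$, and (4). The window norm has all three. So Theorem 3.2 holds with this $\beta$, when the confidence sets and $A_{3\beta}$ use the window norm. Appendix D uses $\mathcal E$ only through its probability and Lemma B.2, so it holds with this $\beta$ and the Euclidean $A_\sigma$.

*Upper bound.* As before, $\rho\lesssim T^{-\alpha}$ and $H(\Delta)\lesssim\Delta^{1-1/\alpha}$. A feasible triple with $n\ge1$ satisfies

$$\Delta\le\bar f-\bar g\le\frac1n\sum_{s<n}(\bar f-f(s))+\frac{3\beta}{\sqrt n}\lesssim\beta n^{-\alpha}.$$

Its audit sum is therefore $O(\beta(n+1)^{1-\alpha})$, and $A_{3\beta}(\Delta)=\widetilde O(\Delta^{1-1/\alpha})$. Equating $T\Delta$ with $K\Delta^{1-1/\alpha}$ and with $K\Delta^{2-1/\alpha}/p$ gives the two claimed terms. They dominate $\sqrt{KT}$ and $\min\{T,K/p\}$.

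*Lower bound.* Let $f(n)=\frac14(1-(n+1)^{-\alpha})$ and $g=\min\{f,f(m-1)\}$, where $1\le m\le T/2$. These shapes lie in $\mathcal G_\alpha$ and agree on the first $m$ states. They satisfy $\Delta:=\bar f-\bar g\asymp m^{-\alpha}$. By (3), $A_\sigma(\Delta)\gtrsim m^{1-\alpha}$. Choose

$$m=\max\Big\{1,\ \Big\lfloor\min\big\{T/K,\ (pT/K)^{1/(1-\alpha)}\big\}\Big\rfloor\Big\}.$$

Then $\Psi(\sigma,256p)\gtrsim Tm^{-\alpha}$, which has the claimed order.

It remains to absorb the subtracted term in Theorem 4.1. Take $m=1$ and $g=\phi=0$. Each challenger's first selection then costs at least $\bar f/2\gtrsim1$. Lemma D.1(b) gives (14) for small $p$, and (10) gives it otherwise. Since $\Psi\le T$,

$$\Psi(\sigma,256p)\lesssim R^*(p)+\beta^2\min\{T,K/p\}\lesssim\beta^2R^*(p).\qquad∎$$
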